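# Unraveling and Restoring the Generalization Benefit of Noise in ReLU Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden-state noise makes recurrent networks much easier to learn. A sigmoid network with $w$ unbounded weights and noise level $\sigma$ can be learned on sequences of length $T$ from about $w\log(T/\sigma)$ samples, whereas the noiseless network needs $\Omega(wT)$. Pour and Ashtiani, who proved this in 2023, asked whether it extends to unbounded activations such as ReLU. We settle the question by treating the network as a stochastic dynamical system, and find that the answer depends on how the diffusion coefficient grows with the state. Additive noise, or noise growing as any power below one, leaves the sample complexity linear in $T$, even with bounded weights. Noise proportional to each neuron's magnitude makes it logarithmic in $T$ with no bound on the weights. The sharp rate on long sequences is then $\Theta(w^2\log T)$, quadratic in the number of weights. Finally, noise proportional to the magnitude of the whole layer restores the rate $O(w\log(wT/\sigma))$ for the standard ReLU recurrent network with arbitrary weights.

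## 1 Introduction

Recurrent models with a stochastic hidden state are widely used for sequence prediction and as the latent dynamics of world models. Without noise, their worst-case sample complexity grows at least linearly with the sequence length [4]. Pour and Ashtiani [2] showed that adding Gaussian noise to every neuron reduces this dependence to a logarithm, with no assumption on the size of the weights or on stability. Their proof needs a bounded activation, and their paper closes with the following problem:

> "It is open whether such results can be proved for unbounded activation functions such as ReLU."

In this work, we resolve the problem, allowing the noise to depend on the state as Fang, Du, Wang and Zhang [1] do for world models. They describe an error in the latent state by state-dependent drift and diffusion coefficients. The *zero-drift* part acts as a regularizer, while the *non-zero-drift* part is a bias that the Jacobians of the dynamics amplify.

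A similar bias arises from a different error, namely the rounding of the weights in a covering argument. Rounding adds a drift at every step. If this drift is small compared with the diffusion coefficient, the noise absorbs it immediately and nothing is left for the Jacobians to amplify. In a ReLU network the rounding drift is proportional to the state, which suggests that the diffusion coefficient must also be. Table 1 confirms this.

| Diffusion coefficient of neuron $j$ | Weights in $[-8,8]$ | Unbounded weights |
|---|---|---|
| $(1+\lvert a_j\rvert)^\alpha$ with fixed $\alpha\in[0,1)$ | $\widetilde\Theta(wT)$ | $\Omega(wT)$ |
| $1+\lvert a_j\rvert$ | $\Theta(w\log T)$ | $\Theta(w^2\log T)$ |
| $1+\lVert a\rVert_\infty$ | $O((w+U^2)\log T)$ | $O((w+U^2)\log T)$ |

*Table 1: Worst-case sample complexity of ReLU recurrent networks with at most five layers per step, for $T\ge w^2$ and $\sigma=T^{-C}$ with $C$ a large constant. Here $a$ is the vector of activations in a layer and $U$ is the number of hidden units. A standard one-layer recurrence has $U^2\le w$.*

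Unbounded activations raise three difficulties: 1) the state can grow until a fixed amount of noise is negligible; 2) activations do not saturate, so large weights cannot be truncated; 3) a finite cover must therefore identify networks whose hidden states differ by arbitrarily large factors. Our main contributions are as follows.

- *Additive noise fails.* In the noise model of [2], ReLU networks need $\Omega(wT)$ samples at small noise levels, and $\Omega(wT/\log(wT))$ samples even at $\sigma=1$. The weights in these constructions are bounded by 8.
- *Linearly growing noise succeeds, at a new rate.* For ReLU, GELU, softplus and other asymptotically affine activations, we prove the bound $O\big(w\log(wT/\sigma)+w\log\binom{w+LT}{w}\big)$, where $L$ is the number of layers per step. We prove a matching lower bound for ReLU at constant $L$.
- *Layer-wise noise restores the sigmoid rate.* With one diffusion coefficient per layer, the conclusion of [2] holds for the standard ReLU recurrent network with unbounded weights.

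**Notation.** We write $[x]_+=\max(x,0)$, $[k]=\{1,\dots,k\}$, and $\operatorname{clip}$ for the projection onto $[-1,1]$. Total variation distance is denoted by TV. The positive constants $C$ and $c$ depend only on the activation and may change from line to line.

## 2 Related Work

**Sample complexity of recurrent networks.** Koiran and Sontag [4] proved VC dimension lower bounds of order $wT$. For noiseless ReLU networks, upper bounds come from unrolling and are at least linear in $T$ [5, 6]. Norm-based and Jacobian-based bounds [7, 8] are useful when the dynamics are stable. Our bounds make no stability assumption.

**Noise as capacity control.** Maass and Orponen [11] showed that noise limits analog computation on a bounded state space. The closest work is that of Pour and Ashtiani [2, 3], who introduced total variation covers for noisy networks with bounded activations, and who name dropout noise as a further direction in [3]. We take from them the learning model and the principle that per-step errors in total variation simply add up. In our setting the laws of the hidden states have no finite total variation cover, so we couple the states only up to scale. Bounds for dropout such as [13] depend on products of weight norms.

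**Noise as implicit regularization.** Camuto et al. [10] and Lim et al. [9] derive explicit regularizers from small-noise expansions. Fang et al. [1] extend this analysis to latent errors that have a drift and persist at inference time. These works describe the effect of noise on the loss and do not determine sample complexity. We use state-dependent noise as in [1] but none of its theorems. Multiplicative Gaussian noise was proposed in [12], and noise scaled by the layer norm appears in the compression analysis of [14].

**Counting and bit extraction.** Counting cells of parameter space is classical [15]. The idea that only the signs of short integer combinations of the parameters matter appears in [16], and our use of noise to prevent cancellation follows smoothed analysis [19]. Our lower bounds adapt bit extraction [4, 5], the tent map [17], and the observation that unbounded activations can act as counters [20]. The new ingredients are a coupling up to monomial rescaling, and a way of extracting bits from the *logarithms* of the weights.

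## 3 Noise in Unbounded Recurrent Networks: A Drift–Diffusion Approach

An architecture is a fully connected block of $L$ layers with widths $d_1,\dots,d_L$ and $U=\sum_l d_l$ hidden units. It processes a sequence $u=(u_1,\dots,u_T)$ with $u_t\in[-\frac12,\frac12]^p$, starting from $h_0=0$, as follows:

$$
\begin{aligned}
\text{Noise: }\quad&\mathsf N(a)_j=a_j+\sigma\,s_j(a)\,\xi_j,\\
\text{Layer: }\quad&F_l(a)=\phi\big(W_l\,\mathsf N(a)+b_l\big),\\
\text{Recurrence: }\quad&h_t=F_L\circ\dots\circ F_1(h_{t-1},u_t),\\
\text{Prediction: }\quad&f_\theta(u)=\mathbb E\,\operatorname{clip}\big(v^\top\mathsf N(h_T)\big).
\end{aligned}
$$

Here $\sigma\in(0,1]$, and every application of $\mathsf N$ uses fresh independent standard Gaussians $\xi_j$. The vector $\theta\in\mathbb R^w$ lists all entries of the $W_l$, the $b_l$ and $v$. The hypothesis class is $\mathcal H=\{f_\theta:\|\theta\|_\infty\le B\}$ with $B\in[8,\infty]$. Biases are optional, and our lower bounds do not use them.

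We consider three diffusion coefficients:

- *sublinear* noise, $s_j(a)=(1+|a_j|)^\alpha$ with $0\le\alpha<1$;
- *neuron-wise* noise, $s_j(a)=1+|a_j|$, which is the case $\alpha=1$;
- *layer-wise* noise, $s_j(a)=1+\|a\|_\infty$.

The case $\alpha=0$ is the additive noise of [2]. We clip the readout because the activation no longer bounds it.

As in [2], we study agnostic learning of labels $\chi\in\{\pm1\}$ under the ramp loss, here $\min\{1,[1-2\chi f(u)]_+\}$. Let $m_{\mathcal H}(\epsilon,\delta)$ be the least number of samples with which some learner attains excess risk $\epsilon$ with probability $1-\delta$ under every distribution. We say that $\mathcal H$ has *complexity* $O(K)$ if $m_{\mathcal H}\le C(K+\log(1/\delta))/\epsilon^2$. It has complexity $\Omega(K)$ if $m_{\mathcal H}\ge cK/\epsilon^2$ for all $\epsilon,\delta<1/64$.

**Assumption 3.1.** The activation $\phi$ is Lipschitz, and there are real numbers $\lambda_\pm,\beta_\pm$ such that $\phi(x)=\lambda_\pm x+\beta_\pm+O(1/|x|)$ as $x\to\pm\infty$.

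This covers ReLU, leaky ReLU, ELU, GELU, SiLU, softplus, the identity, tanh and the sigmoid.

### 3.1 The Case with Sublinear Diffusion

Our first result gives a negative answer to the question of [2] in its original noise model.

**Theorem 3.2 (Sublinear Noise Keeps the Complexity Linear in the Length).** *Let $\phi$ be ReLU and $0\le\alpha<1$. Suppose that $w\ge C$ and $(1-\alpha)T\ge C\log w$.*

*(a) If $\sigma\le c(1-\alpha)/\sqrt{\log(wT)}$, then some three-layer architecture with at most $w$ parameters and $B=8$ has complexity $\Omega((1-\alpha)wT)$.*

*(b) If $\alpha=0$ and $w\ge C\log(wT)$, then for every $\sigma\le1$ some such architecture has complexity $\Omega(wT/\log(wT))$.*

*(c) Conversely, every architecture with $w$ parameters and $B<\infty$ has complexity $O(wLT\log(wB))$.*

The proof is given in Appendix C. The network spends half of the sequence amplifying its state, and then reads the binary digits of its weights at a scale where the noise is negligible. In particular, no bound polynomial in $w$, $\log T$ and $1/\sigma$ can hold for additive noise.

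### 3.2 The Case with Linear Diffusion

When $\alpha=1$, amplification no longer suppresses the noise, and the dependence on $T$ becomes logarithmic.

**Theorem 3.3 (Capacity Control by Neuron-Wise Noise).** *Under Assumption 3.1 and neuron-wise noise, every architecture has complexity*

$$
O\left(w\log\frac{wT}{\sigma}+w\min\left\{\log\log B,\ \log\binom{w+LT}{w}\right\}\right).\tag{1}
$$

The proof is given in Appendix B. The two terms can be read as the mantissa and the exponent of a floating-point weight. The noise hides all but $O(\log(wT/\sigma))$ bits of each mantissa. The exponents matter only through comparisons between products of weights along paths of the unrolled network. There are exponentially many paths, but weight sharing leaves only about $\binom{w+LT}{w}$ distinct products.

The next result shows that both terms are necessary.

**Theorem 3.4 (Sharpness).** *Let $\phi$ be ReLU with neuron-wise noise. Suppose that $w\ge C$, $T\ge2$ and $\sigma\le c/\sqrt{\log(wT)}$.*

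*(a) Some five-layer architecture with at most $w$ parameters and $B=\infty$ has complexity $\Omega\big(w\log\binom{w+T}{w}\big)$.*

*(b) Suppose also that $\sigma\ge2^{-T}$, and that either $B=\infty$ or $\sigma\le(wT)^{-C}$. Then (1) with $L=5$ is attained, up to a constant factor, by an architecture with at most five layers and $w$ parameters.*

The proof is given in Appendix D. Since $L\le w$, we always have $\log\binom{w+LT}{w}\le w\log(e(T+1))$. Hence, for $T\ge w^2$ and $T^{-w}\le\sigma\le c/\sqrt{\log T}$, the worst-case complexity over all depths with unbounded weights is

$$\Theta(w^2\log T).$$

This exceeds the sigmoid bound by a factor of order $w$ when $1/\sigma$ is polynomial in $T$. The same results hold for purely multiplicative hidden noise.

**Corollary 3.5 (Gaussian Dropout).** *Let $\phi$ be ReLU and $B=\infty$. Take $s_j=|a_j|$ on hidden units and $s_j=1+|a_j|$ on input coordinates. Then Theorems 3.3 and 3.4(a) remain true.*

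## 4 Restoring the Sigmoid Rate via Layer-Wise Noise

The extra factor $w$ arises because every weight has its own exponent. If all neurons in a layer receive noise of the same size, then a weight far smaller than the largest one in its row has no effect. Each row then needs only one exponent.

**Theorem 4.1 (Capacity Control by Layer-Wise Noise).** *Let $\phi$ be ReLU with layer-wise noise and $B=\infty$. Every architecture has complexity*

$$O\left((w+U^2)\log\frac{wT}{\sigma}\right).$$

The proof is given in Appendix B. The standard recurrent network has $L=1$ and therefore $U^2\le w$. Likewise, $U^2=O(w)$ for a bounded number of layers of comparable width. These networks have complexity $O(w\log(wT/\sigma))$, which is the bound of [2], now with both the activation and the weights unbounded.

## 5 Conclusion

We have determined when hidden noise removes the linear dependence on sequence length in ReLU recurrent networks. Among power-law diffusion coefficients with exponent at most one, only linear growth does so. Neuron-wise noise gives the sharp rate $w^2\log T$, and layer-wise noise gives $O(w\log(wT/\sigma))$ for the standard architecture. The results are statistical and do not give efficient training algorithms. Our lower bounds for neuron-wise noise require $\sigma\le c/\sqrt{\log(wT)}$. Sharp rates at larger noise levels, and gated architectures, are left for future work.

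---

# Supplementary Materials

The proofs are arranged as follows.

- Appendix A reduces sample complexity to covering and shattering.
- Appendix B develops the coupling and proves Theorems 3.3 and 4.1.
- Appendix C proves a general bit extraction result and deduces Theorem 3.2.
- Appendix D extracts bits from exponents and proves Theorem 3.4 and Corollary 3.5.

## A From Covering and Shattering to Sample Complexity

Let $\mathcal N(\varepsilon)$ be the covering number of $\mathcal H$ by closed balls of radius $\varepsilon$ in the supremum norm. We say that $\mathcal H$ *shatters* the sequences $u^1,\dots,u^n$ if for every $\chi\in\{\pm1\}^n$ some $f\in\mathcal H$ satisfies $\chi_if(u^i)\ge\frac12$ for all $i$.

**Lemma A.1.** *(i) If $K\ge1$ and $\log\mathcal N(\varepsilon)\le K\log(e/\varepsilon)$ for all $\varepsilon\in(0,1)$, then $\mathcal H$ has complexity $O(K)$. (ii) If $\mathcal H$ shatters $n$ sequences, then it has complexity $\Omega(n)$.*

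*Proof.* (i) The loss is bounded and 2-Lipschitz. Dudley's entropy integral bounds the Rademacher complexity of the loss class on $m$ samples by $C\sqrt{K/m}$. The standard uniform deviation bound then gives the claim for approximate empirical risk minimization [21, Chapters 4 and 5].

(ii) For a distribution supported on the shattered sequences, the least ramp risk in $\mathcal H$ equals the Bayes zero-one risk. The ramp loss of any predictor dominates the zero-one loss of its sign. A learner for $\mathcal H$ thus yields an agnostic learner for a class of VC dimension $n$. Such a learner needs at least $n/(320\epsilon^2)$ samples when $\epsilon,\delta<1/64$ [18, Theorem 5.2]. ∎

## B Absorbing the Rounding Drift into Zero-Drift Noise

Fix $\varepsilon\in(0,1)$ and put

$$G=\frac{C_0\,wT}{\sigma\varepsilon},\qquad D=LT+1,$$

where $C_0$ is a sufficiently large constant. The unrolled network applies $D$ affine maps, the last being the readout. It has at most $wT$ noisy coordinates and at most $wT$ preactivations, counting the readout. Each preactivation is a sum of at most $w$ terms. The noisy vector entering the $(\ell+1)$-st affine map is said to have *depth* $\ell$.

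Before proving the theorems, we establish four lemmas. The first shows that noise prevents cancellation.

**Lemma B.1.** *Consider neuron-wise or layer-wise noise, and fix $\theta$ and $u$. With probability at least $1-5wT/(\sigma G)$, every noisy coordinate $y_j=\mathsf N(a)_j$ and every preactivation $x=b+\sum_jW_jy_j$ satisfy*

$$
\frac{s_j}{G}\le|y_j|\le Gs_j,\qquad |x-b|\ge\frac{\bar s}{G},\qquad |b|+\sum_j|W_jy_j|\le G^3|x|,\tag{2}
$$

*where $s_j=s_j(a)$ and $\bar s=\max_j|W_j|s_j$.*

*Proof.* Given $a$, the variable $y_j/s_j$ is Gaussian with mean in $[-1,1]$ and standard deviation $\sigma$. The variable $x$ is Gaussian with standard deviation at least $\sigma\bar s$. By the bound on the Gaussian density, each of the events

$$|y_j|<s_j/G,\qquad |x|<\bar s/G,\qquad |x-b|<\bar s/G$$

has probability at most $1/(\sigma G)$. By Markov's inequality, $|y_j|>Gs_j$ has probability at most $2/G$.

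Outside the union of these events, $|W_jy_j|\le G\bar s\le G^2|x|$. Since $|b|\le|x|+\sum_j|W_jy_j|$, the last sum in (2) is at most $(1+2wG^2)|x|\le G^3|x|$. ∎

We next define a rounding. Put $\kappa=G^{-9}$. For $R>0$, let $\mathrm{fl}_R(r)$ record the sign of $r$ in $\{-,0,+\}$, together with the set of integers $i$ with $|i|\le\lceil R/\kappa\rceil$ and $|r|\ge e^{i\kappa}$. Then

$$
\mathrm{fl}_R(r)=\mathrm{fl}_R(r')\ \text{ and }\ |r|<e^R\quad\Longrightarrow\quad|r'-r|\le2\kappa|r|+e^{-R}.\tag{3}
$$

Indeed, $r$ and $r'$ have the same sign, and their moduli lie either below the smallest threshold or between the same two consecutive thresholds.

Given $\mu,\mu'\in\mathbb R^n$, we say that a pair of real numbers has *degree at most $\ell$* and *slack at most $k$* if it equals

$$\big(zP(\mu),\,zP(\mu')\big)$$

for a monomial $P$ of degree at most $\ell$ with coefficient one, and a real $z$ with $G^{-k}\le|z|\le G^k$. The monomial $P=1$ is allowed. The pair is *matched* if it has degree at most $D$ and slack at most $10D$.

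**Lemma B.2.** *There is a partition of $\mathbb R^n$ into at most $\exp\big(Cn\log G+Cn\log\binom{n+D}{n}\big)$ classes with the following property. If $\mu,\mu'$ lie in one class, the two entries of any matched pair have the same sign. Moreover, any matched pairs $(\tau,\tau')$ and $(\tau_*,\tau_*')$ with $|\tau|\le|\tau_*|$ and $\tau_*\ne0$ satisfy*

$$\left|\frac{\tau'}{\tau_*'}-\frac{\tau}{\tau_*}\right|\le G^{-8}.\tag{4}$$

*Proof.* Let $e^R=G^{20D+9}$, so that $\mathrm{fl}_R$ has at most $G^{12}$ thresholds. Classify $\mu$ by the signs of its coordinates and by the values $\mathrm{fl}_R(P(\mu)/Q(\mu))$. Here $P$ and $Q$ range over the monomials of degree at most $D$ that do not vanish at $\mu$.

Fix one of the $3^n$ sign vectors. Then $\log|P/Q|$ is a linear function of the logarithms of the nonzero $|\mu_i|$. The class is therefore determined by membership in $H\le G^{12}\binom{n+D}{n}^2$ half-spaces in dimension at most $n$. These produce at most $(H+1)^n$ patterns, which gives the count.

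The claim about signs is immediate, and it implies (4) when $\tau=0$. Otherwise $\tau/\tau_*=\zeta r$ and $\tau'/\tau_*'=\zeta r'$, where $\mathrm{fl}_R(r)=\mathrm{fl}_R(r')$ and $G^{-20D}\le|\zeta|\le G^{20D}$. Since $|\zeta r|\le1$, we have $|r|<e^R$. By (3), $|\zeta||r'-r|\le2G^{-9}+G^{-9}\le G^{-8}$. ∎

**Lemma B.3.** *Let $\mu,\mu'$ lie in one class. Let $(\tau_j,\tau_j')$ be at most $w$ pairs of degree at most $D$ and slack at most $10D-3$. Suppose that*

$$x=\sum_j\tau_j,\qquad x'=\sum_j(1+e_j)\tau_j',\qquad|e_j|\le G^{-8},\qquad\sum_j|\tau_j|\le G^3|x|.$$

*Then either $x=x'=0$, or there is $\rho>0$ with $|x'/(\rho x)-1|\le G^{-3}$ such that $(x,\rho x)$ is one of the given pairs times a factor of modulus in $[G^{-3},G]$. In either case one of the following holds:*

- *(small) $|x|\le2G$ and $|x'-x|\le1/G$;*
- *(large) $|x|>2G$ and $|x'|\ge G$.*

*Proof.* If $x=0$, all $\tau_j$ vanish, and hence so do all $\tau_j'$. Otherwise let $\tau_*$ be a term of largest modulus and put $\rho=\tau_*'/\tau_*>0$. Then $G^{-3}\le|x/\tau_*|\le w\le G$. By (4),

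$$\left|\frac{x'}{\rho}-x\right|=|\tau_*|\left|\sum_j\left((1+e_j)\frac{\tau_j'}{\tau_*'}-\frac{\tau_j}{\tau_*}\right)\right|\le3wG^{-8}|\tau_*|\le G^{-3}|x|.$$

Now apply (4) to the matched pairs $(x,\rho x)$ and $(2G,2G)$. If $|x|\le2G$, it gives $|\rho x-x|\le2G^{-7}$, so $|x'-x|\le3G^{-2}+2G^{-7}\le1/G$. If $|x|>2G$, it gives $2G/(\rho|x|)\le1+G^{-8}$, so $|x'|\ge G$. ∎

The last lemma compares the outputs of one neuron. We use the bound

$$\mathrm{TV}\big(N(m,\varsigma^2),N(m',\varsigma'^2)\big)\le C\,\frac{|m-m'|+|\varsigma-\varsigma'|}{\varsigma}.\tag{5}$$

It follows from Pinsker's inequality when $|\varsigma-\varsigma'|\le\varsigma/2$, and is trivial otherwise.

**Lemma B.4.** *Let $Y_x=\phi(x)+\sigma(1+|\phi(x)|)\xi$, where $\phi$ satisfies Assumption 3.1.*

*(i) If $|x'-x|\le1/G$, then $\mathrm{TV}(Y_x,Y_{x'})\le C/(\sigma G)$.*

*(ii) Suppose that $\rho>0$, that $|x|,|x'|\ge G$, and that $|x'/(\rho x)-1|\le1/G$. Let $\lambda=\lambda_{\operatorname{sign}x}$. If $\lambda=0$, then $\mathrm{TV}(Y_x,Y_{x'})\le C/(\sigma G)$. If $\lambda\neq0$, then $\mathrm{TV}(\rho Y_x,Y_{x'})\le C/(\sigma G)$.*

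*Proof.* In (i), and in (ii) with $\lambda=0$, we have $|\phi(x)-\phi(x')|\le C/G$, so (5) applies. If $\lambda\ne0$, both $\rho Y_x$ and $Y_{x'}$ have mean $\lambda\rho x(1+O(1/G))$ and standard deviation $\sigma|\lambda\rho x|(1+O(1/G))$. Again (5) applies. ∎

**The coupling scheme.** Each proof below partitions the parameter space, fixes $\theta,\theta'$ in one class, and runs both networks on the same input $u$. Primes refer to the second run.

We build the runs one depth at a time. Given the past, the pairs $(y_j,y_j')$ are drawn independently over $j$. Each is drawn from a maximal coupling for a relation $y_j'=\rho y_j$, with $\rho>0$ determined by the past. A *failure* occurs if such a relation is violated or if the first run violates (2). After a failure, the runs continue independently. Each run has its correct marginal law.

We will show that each coupling fails with conditional probability at most $C/(\sigma G)$. We will also show that, without failure, the clipped readouts differ by at most $1/G$. By Lemma B.1 and a union bound,

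$$|f_\theta(u)-f_{\theta'}(u)|\le\frac{CwT}{\sigma G}\le\varepsilon.$$

Thus $\mathcal N(\varepsilon)$ is at most the number of classes, and Lemma A.1(i) applies.

*Proof (Theorem 3.3).* We prove the two bounds in the minimum separately.

*Step 1: unbounded weights.* Use the partition of Lemma B.2 with $\mu=\theta$. We maintain the invariant that each pair $(y_j,y_j')$ at depth $\ell$ has degree at most $\ell$ and slack at most $6\ell+3$.

Input coordinates and the initial state receive the same noise in both runs. By (2), they satisfy the invariant with $P=1$.

Suppose the invariant holds at depth $\ell<D$, and consider a preactivation $x$ of the next affine map. Its terms $(W_jy_j,W_j'y_j')$ and $(b,b')$ have degree at most $\ell+1$ and slack at most $6\ell+3$. By (2), Lemma B.3 applies with $e_j=0$. If $x$ belongs to a hidden unit, there are two cases.

- Suppose $x$ is small, or large with $\lambda_{\operatorname{sign}x}=0$. By Lemma B.4 we may couple so that $y'=y$. Here $1+|\phi(x)|\le G^2$, so (2) gives $G^{-1}\le|y|\le G^3$. The pair has degree 0 and slack at most 3.
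- Suppose $x$ is large with $\lambda_{\operatorname{sign}x}\ne0$. By Lemma B.4 we may couple so that $y'=\rho y$. By (2), $G^{-2}\le|y/x|\le G^2$. Hence $(y,y')=(y/x)\,(x,\rho x)$ has degree at most $\ell+1$ and slack at most $6\ell+8$.

This proves the invariant. At the readout, either $|x'-x|\le1/G$, or $x$ and $x'$ have the same sign and modulus at least one. In both cases the clipped values differ by at most $1/G$. Finally, $\binom{w+D}{w}\le(w+1)\binom{w+LT}{w}$, so

$$\log\mathcal N(\varepsilon)\le Cw\log G+Cw\log\binom{w+LT}{w}.$$

*Step 2: bounded weights.* Put $Y=(G^2B)^D$ and $e^R=G^9Y$. Classify $\theta$ by the values $\mathrm{fl}_R(\theta_i)$. There are at most $(G^{13}\log B)^w$ classes. We maintain the invariant $y'=y$.

By (2) and induction, noisy values at depth $\ell$ have modulus at most $(G^2B)^{\ell+1}\le Y$. Hence (2) and (3) give, for each preactivation,

$$|x'-x|\le2\kappa G^3|x|+wYe^{-R}\le G^{-3}(1+|x|).$$

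If $|x|\le2G$, Lemma B.4(i) applies. Otherwise Lemma B.4(ii) applies with $\rho=1$. In both cases we may couple so that $y'=y$. The readout is handled as in Step 1. Thus $\log\mathcal N(\varepsilon)\le Cw\log G+w\log\log B$. ∎

*Proof (Theorem 4.1).* Write each row of each weight matrix, and also $v$, as $\mu_i\widehat W_i$, where $\mu_i$ is its supremum norm. Take $\widehat W_i=0$ for a zero row. Let $\mu\in\mathbb R^n$ list these norms and the biases, so that $n\le2U+1$.

Classify $\theta$ by the class of $\mu$ in Lemma B.2 and by the entries of the $\widehat W_i$, rounded down to multiples of $G^{-11}$. Since $\binom{n+D}{n}\le(D+1)^n$, the logarithm of the number of classes is at most $C(w+U^2)\log G$.

Let $s$ be the common diffusion coefficient at depth $\ell$ in the first run. The invariant is now that $y'=\rho y$ for the whole vector, and that $(s,\rho s)$ has degree at most $\ell$ and slack at most $6\ell+3$. At depth 0 it holds with $\rho=1$.

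*Step 1: the preactivations.* For a nonzero row, (2) gives $G^{-1}\le|\langle\widehat W_i,y\rangle|/s\le G^2$. Therefore

$$(\tau,\tau')=\big(\mu_i\langle\widehat W_i,y\rangle,\ \mu_i'\rho\langle\widehat W_i,y\rangle\big)$$

has degree at most $\ell+1$ and slack at most $6\ell+5$. Moreover, $\mu_i'\langle\widehat W_i',y'\rangle=(1+e)\tau'$ with $|e|\le wG^{-11}G^2\le G^{-8}$. A zero row vanishes in both networks.

Apply Lemma B.3 to this term and the bias. Either $x_i=x_i'=0$, or $|x_i'/(\rho_ix_i)-1|\le G^{-3}$, where $(x_i,\rho_ix_i)$ has degree at most $\ell+1$ and slack at most $6\ell+8$. In particular, the same units are active in both runs. At the readout we conclude as before.

*Step 2: a common scale.* Consider the pair $(1,1)$ and the pairs $(x_i,\rho_ix_i)$ with $x_i>0$. Let $(\tau_*,\tau_*')$ be one with the largest first entry, and put $\bar\rho=\tau_*'/\tau_*$. By (4),

$$|1/\bar\rho-1|\le G^{-8}\tau_*,\qquad|\rho_ix_i/\bar\rho-x_i|\le G^{-8}\tau_*\quad\text{whenever }x_i>0.$$

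Let $a,a'$ be the next vectors to receive noise, including the new input if a time step begins. Let $s_+,s_+'$ be their diffusion coefficients. The inequalities above give

$$\|a'/\bar\rho-a\|_\infty\le G^{-2}\tau_*,\qquad|s_+'/\bar\rho-s_+|\le2G^{-2}\tau_*,\qquad\tau_*\le s_+\le2\tau_*.$$

By (5), each coordinate can be coupled so that $y_j'=\bar\rho y_j$, except with probability $C/(\sigma G^2)$. The pair $(s_+,\bar\rho s_+)$ has degree at most $\ell+1$ and slack at most $6\ell+9$. This proves the invariant. ∎

## C Bit Extraction by Amplifying the State

In the last two appendices, $\phi$ is ReLU and $\eta=\sigma\sqrt{2\log(8wT)}$. Call a run *quiet* if $|\sigma\xi|\le\eta$ for all its noise variables. By a union bound, a run is quiet with probability at least $3/4$. To prove that $\chi f_\theta(u)\ge\frac12$, it therefore suffices to show that $\chi\,v^\top\mathsf N(h_T)\ge1$ on every quiet run.

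We first prove a general statement, which includes $\alpha=1$.

**Proposition C.1.** *Let $\alpha\in[0,1]$, $w\ge C$ and $T_0=\lfloor T/6\rfloor$. Let $n$ be an integer with $1\le n\le T_0$, and suppose that*

$$\eta\min\{T,(1-\alpha)^{-1}\}\le c,\qquad16^n\eta\,w^C\le2^{3(1-\alpha)T_0}.$$

*Then a bias-free three-layer architecture with at most $w$ parameters and $B=8$ shatters at least $cwn$ sequences.*

*Proof.* Let $\Delta(z)=[1-|2z-1|]_+$ be the tent map, which is 2-Lipschitz. Let $\vartheta$ range over the midpoints of the $2^n$ dyadic intervals of length $2^{-n}$ in $[0,1]$. Then the vector $(2\Delta^j(\vartheta)-1)_{0\le j<n}$ takes every sign pattern, and its entries have modulus at least $2^{-n}$. Both facts follow by induction on $n$, since $\Delta$ maps each half of $[0,1]$ affinely onto $[0,1]$.

We store such a midpoint $\vartheta_{ab}$ for each $a,b\in[k]$. For each triple $(a,b,j)$ with $0\le j<n$, we construct an input on which the readout has the sign of $2\Delta^j(\vartheta_{ab})-1$.

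*Step 1: the network.* The state consists of registers $r_1,\dots,r_k,\nu_1,\dots,\nu_k,\omega$ and one further coordinate $x$. Each register has its own input coordinate. Writing $r=\sum_ar_a$, the noiseless block is

$$r_a\leftarrow[2r_a+2u_a]_+,\qquad\nu_b\leftarrow[2\nu_b+2u_b']_+,\qquad\omega\leftarrow[8\omega+2u'']_+,$$

$$x\leftarrow2\big[V-4[\omega-r]_+\big]_++2\big[r-|2x-r|-4[r-\omega]_+\big]_+,\qquad V=\sum_b\Big[\sum_a\vartheta_{ab}r_a-2\nu_b\Big]_+.$$

Layer 1 computes the new registers, the summands of $V$, and the units $[r]_+$, $[\pm(\omega-r)]_+$ and $[\pm(2x-r)]_+$. Layer 2 computes the two outer brackets, and layer 3 combines them. Layers 2 and 3 also copy the registers. The readout is $2x-r$. All weights lie in $[-8,8]$ and all widths are $O(k)$, so we may take $k^2\ge cw$.

*Step 2: the registers.* On a quiet run, noise changes a value $z$ by at most $\eta(1+|z|)^\alpha$. Call a register *idle* while its input has always been $-\frac12$. By induction, an idle register is set to zero in layer 1 and is at most $3\eta$ after layer 3.

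To *fire* a register at time $t'$, give it the input $\frac12$ at time $t'$ and the input 0 afterwards. Let $\gamma\in\{2,8\}$ be its gain and $g_t$ its value. Then $g_{t'}=1+O(\eta)$ and $|g_{t+1}-\gamma g_t|\le C\eta(1+g_t)^\alpha$.

While $g_t/\gamma^{t-t'}\le2$, this ratio changes at time $t$ by at most $C\eta\,2^{-(1-\alpha)(t-t')}$. These changes sum to at most $C\eta\min\{T,(1-\alpha)^{-1}\}$. Hence

$$0.99\le g_t/\gamma^{t-t'}\le1.01\qquad(t'\le t\le T).\tag{6}$$

*Step 3: the query.* For the triple $(a,b,j)$, put $t_1=T-j-1$ and $t_0=t_1-3T_0-1\ge1$. Fire $r_a$ and all $\nu_{b'}$ with $b'\ne b$ at time $t_0$. Fire $\omega$ at time $t_0+2T_0+1$. Keep all other registers idle.

Let $R_t$ be the value of $r_a$. By (6), for $t_1\le t\le T$ we have $R_t\ge2^{3T_0}$, and $2\nu_{b'}\ge R_t$ for $b'\neq b$. Also, $\omega_t/R_t$ is within a factor $1.03$ of $2^{2(t-t_1)-1}$.

Apply the noiseless block to the state at time $t$, with the idle registers replaced by zero. Then $V=\vartheta_{ab}R_t$, and the new value of $r_a$ is $2R_t$. The new value of $x$ is

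$$2R_t\,\vartheta_{ab}\quad\text{if }t=t_1,\qquad2R_t\,\Delta(x_t/R_t)\quad\text{if }t>t_1.\tag{7}$$

*Step 4: the effect of the noise.* The noisy version of a nonnegative value is at least $-\eta$. The layer-1 units that depend on $x$ enter layer 2 only with negative weights. Hence, whatever $x_{t-1}$ is, $x_t$ is at most $w^C$ times one plus the largest register at time $t-1$.

For $t_1\le t\le T$ we have $t-t_1\le n$. It follows that the state at time $t$, and all activations in the following step, are at most $w^C4^nR_t$. Each noiseless layer is $8w$-Lipschitz in the supremum norm. So the noise and the idle registers change the next values of $x$ and $r_a$, or the readout if $t=T$, by at most

$$\eta\,w^C4^nR_t^{\alpha}\le\varepsilon_0R_t,\qquad\varepsilon_0:=\eta\,w^C4^n2^{-3(1-\alpha)T_0}.$$

By hypothesis, $\varepsilon_0\le2^{-2n-4}$. Put $z_t=x_t/R_t$. From (7),

$$|z_{t_1+1}-\vartheta_{ab}|\le2\varepsilon_0,\qquad|z_{t+1}-\Delta(z_t)|\le2\varepsilon_0\quad(t_1<t<T).$$

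Thus $|z_T-\Delta^j(\vartheta_{ab})|\le2^{n+1}\varepsilon_0$. The readout equals $R_T(2\Delta^j(\vartheta_{ab})-1+e)$ with $|e|\le2^{n+3}\varepsilon_0\le2^{-n-1}$. It has the required sign, and its modulus is at least $2^{3T_0-n-1}\ge1$. The $k^2n$ queries are therefore shattered. ∎

*Proof (Theorem 3.2).* (a) Apply Proposition C.1 with $n=\lfloor(1-\alpha)T_0/2\rfloor$, and then Lemma A.1(ii).

(b) Let $H=\lceil C\log(wT)\rceil$. Take the network of part (a) with parameter budget $\lfloor w/H\rfloor$, and repeat each input coordinate and its outgoing weights $H$ times. The new network has at most $w$ parameters.

Divide all its hidden values by $H$. By homogeneity, the result is the original network with hidden noise level $\sigma/H$ and input noise level $\sigma/\sqrt H$. With probability at least $3/4$, all these perturbations are at most $\sqrt{2\log(8wT)/H}\le c$. The proof of Proposition C.1 uses only this bound, and multiplying the readout by $H$ preserves its conclusion. We thus shatter $cwT/H$ sequences.

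(c) Run $\theta$ and $\theta'$ with the same noise variables. The map $z\mapsto z+\sigma(1+|z|)^\alpha\xi$ is $(1+|\xi|)$-Lipschitz and has modulus at most $(1+|z|)(1+|\xi|)$. Each $\xi$ is independent of the values to which it is applied.

At depth $\ell$, let $Y_\ell=\max\{1,\max_j\mathbb E|y_j|\}$ and $Z_\ell=\max_j\mathbb E|y_j-y_j'|$. Then

$$Y_{\ell+1}\le CwB\,Y_\ell,\qquad Z_{\ell+1}\le2w\big(BZ_\ell+\|\theta-\theta'\|_\infty Y_\ell\big).$$

Hence $\|f_\theta-f_{\theta'}\|_\infty\le(CwB)^{LT+1}\|\theta-\theta'\|_\infty$. A grid on $[-B,B]^w$ and Lemma A.1(i) complete the proof. ∎

## D Bit Extraction from the Exponents of the Weights

**Proposition D.1.** *Consider neuron-wise noise with $\eta\le1/6$, $w\ge C$ and $T\ge2$. There is an integer $n_*\ge c\log\binom{w+T}{w}$ such that the following holds for each $1\le n\le n_*$. A bias-free five-layer architecture with at most $w$ parameters shatters at least $cwn$ sequences, using weights of modulus at most $\exp(2^n(wT)^C)$.*

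*Proof.* Let $k\ge2$ be a power of two. We first describe a simple machine, then simulate it with a network of width $O(k)$. We may therefore take $cw\le k^2\le w$.

*Step 1: a subtraction machine.* The machine has a table $E\in\mathbb R^{k\times k}$. Its state is a *level* $\ell$, initially 0, and a sign. An instruction consists of a row $a$, a set of columns $S$, and labels $\chi\in\{\pm\}^k$.

The machine finds the largest $b\in S$ with $\ell+E_{ab}>0$. It then replaces $\ell$ by $\ell+E_{ab}$ and sets its sign to $\chi_b$. If there is no such $b$, it does nothing.

Put $Z=k^2/2$ and choose integers $J,g,r$ as follows.

- If $T-1\ge Z$, take $J=Z$, $g=1$ and $r=\lfloor(T-1)/Z\rfloor$.
- Otherwise take $J=T-1$ and $r=1$, and let $g$ be the largest power of two not exceeding $\min\{k,Z/J\}$. Then $g\ge\frac12\sqrt{Z/J}$.

In both cases $1+Jr\le T$, $Jg\le Z$, and $g$ divides $k$. Let $\beta=\lfloor\log_2(1+rg)\rfloor$, $K=2^\beta$ and $n_*=J\beta$. In the first case $n_*\ge cw\log(2+T/w)$, and in the second $n_*\ge cT\log(2+w/T)$. Each of these is at least $c\log\binom{w+T}{w}$.

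The first $k/2$ rows of the table store $E_{ab}=N_{ab}+\frac12$, where the $N_{ab}\in\{0,\dots,2^n-1\}$ are arbitrary. The remaining rows hold $J$ *rulers*. Ruler $j$, for $0\le j<J$, consists of $g$ consecutive cells of one row with entries $-K^j,-2K^j,\dots,-gK^j$, in this order. Unused cells are zero.

*Step 2: reading a bit.* Write $N_{ab}$ in base $K$. To read bit $i$ of digit $j$, first issue the instruction with row $a$ and $S=\{b\}$. Then, for $j'=J-1,\dots,j$, issue $r$ instructions whose row and columns are those of ruler $j'$. Pad to length $T$ with instructions having $S=\emptyset$.

In the $q$-th use of ruler $j$, label its $q'$-th cell $+$ if bit $i$ of $(q-1)g+q'$ is one. All other labels in the program are $-$.

When ruler $j'$ is first used, the level is $\frac12+(N_{ab}\bmod K^{j'+1})$. Each use lowers digit $j'$ by $g$, or to zero if it is below $g$. Since the digit is at most $K-1\le rg$, it is zero after $r$ uses.

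If digit $j$ is zero, the sign remains $-$. Otherwise, the last successful instruction has $(q-1)g+q'$ equal to that digit. In both cases, the final sign is $+$ exactly when the requested bit is one.

These $Zn$ programs do not depend on the $N_{ab}$, and their outputs can be prescribed arbitrarily. After the first instruction, the level lies in $[\frac12,2^n]$. Every quantity $\ell+E_{ab}$ that is tested belongs to $\frac12+\mathbb Z$.

*Step 3: simulation under multiplicative errors.* For now, suppose that each application of $\mathsf N$ multiplies each coordinate by an arbitrary factor in $[\frac12,2]$. Put

$$\Lambda=2^{12T+4},\qquad M=\Lambda^{2^{n+1}+2}.$$

The input encodes $3k+2$ Boolean variables by $\pm\frac12$. The variable $\mathsf{one}$ is always true, and $\mathsf{start}$ is true only at time 1. The variables $\mathsf{row}_a$, $\mathsf{col}_b$ and $\mathsf{pos}_b$ indicate the row, the set $S$ and the positive labels.

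Layer 1 computes $[2u]_+$ and $[-2u]_+$ for each input coordinate. We denote these units by the variable and its negation. The recurrent state is $(x^+,x^-)$. Values needed in later layers are copied forward with weight one. The remaining units are

$$
\begin{aligned}
\text{Layer 2: }\quad&y_a=\big[x^++x^-+\mathsf{start}-M\,\overline{\mathsf{row}}_a\big]_+,\\
\text{Layer 3: }\quad&z_b=\Big[\sum_a\Lambda^{E_{ab}}y_a-\mathsf{one}-M\,\overline{\mathsf{col}}_b\Big]_+,\\
\text{Layer 4: }\quad&e_b^+=\Big[z_b-M\sum_{b'>b}z_{b'}-M\,\overline{\mathsf{pos}}_b\Big]_+,\\
&e_b^-=\Big[z_b-M\sum_{b'>b}z_{b'}-M\,\mathsf{pos}_b\Big]_+,\\
&e_0^\pm=\Big[x^\pm-M\sum_bz_b\Big]_+,\\
\text{Layer 5: }\quad&x^\pm\leftarrow\Big[\sum_{b=0}^ke_b^\pm\Big]_+.
\end{aligned}
$$

The readout is $x^+-x^-$. We claim that after step $t\ge1$, the coordinate indexed by the machine's sign is within a factor $2^{6t}$ of $\Lambda^\ell$, and the other coordinate is zero. We argue by induction, with $\mathsf{start}$ playing the role of the state at $t=1$.

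When a Boolean unit is used, its value is either zero or at least $1/16$. The positive term in each bracket is at most $\Lambda^{2^{n+1}+1}\le M/16$. A nonzero Boolean unit with weight $-M$ therefore forces the output to zero. In particular, only the selected $y_a$ is nonzero, and $z_b=0$ for $b\notin S$.

For $b\in S$, the positive term in $z_b$ is within a factor $2^{6(t-1)+3}$ of $\Lambda^{\ell+E_{ab}}$. It is thus at least $32$ if $\ell+E_{ab}>0$, and at most $1/32$ otherwise. The value of $\mathsf{one}$ lies in $[\frac18,8]$. In the second case $z_b=0$. In the first case $z_b\ge24$, and $z_b$ is within a factor 2 of its positive term.

If some $z_b$ is positive, layer 4 keeps only the one with the largest index and routes it to the sign $\chi_b$. Otherwise it keeps the old state. The step introduces five noise factors and at most one further factor of 2, which proves the claim.

The readout therefore has the machine's sign and modulus at least $\Lambda^{1/2}2^{-6T-1}=2$.

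*Step 4: neuron-wise noise.* On a quiet run, the noise changes an input $\pm\frac12$ by at most $\frac14$, which is a multiplicative error of the permitted size.

Put $A=(2wM)^{5T+2}$. Multiply the input weights by $A$ and divide $v$ by $A$. Write hidden values as $A\bar a$, with $\bar a\ge0$. Then

$$\mathsf N(A\bar a)/A=\bar a\,(1+\sigma\xi)+\sigma\xi/A.\tag{8}$$

By homogeneity, the rescaled run is a run from Step 3 with an additional error of at most $1/A$ in each hidden value. For fixed multiplicative factors, each layer and the readout are $2wM$-Lipschitz in the supremum norm. The additional errors therefore change the readout by at most

$$A^{-1}\sum_{i=1}^{5T+1}(2wM)^i\le1.$$

So the readout keeps its sign and has modulus at least one. The $Zn$ programs are shattered, and all weights have modulus at most $2A\le\exp(2^n(wT)^C)$. ∎

*Proof (Theorem 3.4).* Part (a) follows from Proposition D.1 with $n=n_*$ and Lemma A.1(ii).

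For (b), note first that $\binom{w+5T}{w}\le\binom{w+T}{w}^5$. This holds because a monomial of degree at most $5T$ is a product of five monomials of degree at most $T$. Also, $\log(wT)\le2\log\binom{w+T}{w}$. So if $B=\infty$ and $\sigma>(wT)^{-C}$, part (a) already matches (1).

Now suppose that $2^{-T}\le\sigma\le(wT)^{-C}$. Apply Proposition C.1 with $\alpha=1$ and $n=\min\{T_0,\lfloor\frac18\log_2(1/\sigma)\rfloor\}$. This gives complexity $\Omega(w\log(wT/\sigma))$, which matches the first term of (1).

Let $C_1$ be the exponent in the weight bound of Proposition D.1. If $\log\log B\le2C_1\log(wT)$, the first term of (1) dominates the second up to a constant. Otherwise, apply Proposition D.1 with $n=\min\{n_*,\lfloor\frac12\log\log B\rfloor\}$. Its weights are at most $B$, and it matches the second term. The architecture with the larger lower bound matches the sum. ∎

*Proof (Corollary 3.5).* Steps 1–3 of Proposition D.1 give the lower bound directly, since all errors on a quiet run are now multiplicative.

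For the upper bound, take any network with Gaussian dropout. Multiply its input weights and biases by $A$, divide $v$ by $A$, and run it with neuron-wise noise. By (8), for each fixed realization of the noise, its readout converges to that of the original network as $A\to\infty$. By dominated convergence, every dropout hypothesis is a pointwise limit of neuron-wise hypotheses.

A finite union of closed supremum-norm balls is closed under pointwise limits. The covers constructed for Theorem 3.3 therefore also cover the dropout class, and Lemma A.1(i) applies. ∎
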